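# The Efficiency of Prediction by the Universal Randomness Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal test for iid randomness defines an "ideal" confidence predictor. Its universality says little about learning, since matching a prediction rule that is $k$ bits long costs a factor of about $2^k$ in the significance level. We ask how much of this cost can be removed by data. Suppose there are $K$ labels and a $k$-bit rule outputs sets that miss the true label with probability $\eta$. We show that, with $n$ iid examples, the mean size of the ideal prediction set at level $\varepsilon$ is at most $K^{O(\lambda/\varepsilon)}$ times that of the rule, where $\lambda=\eta+(k+\log(nK))/n$. Part of this loss persists at every sample size. For fixed rational $0<\eta<\varepsilon<1$ with $\varepsilon/\eta$ not an integer, and for every $n$, each semicomputable test loses a factor of order $K^{1/\lceil\varepsilon/\eta\rceil}$ on some distribution. This exponent is exact, whereas empirical selection of a rule, using an oracle for the halting problem, has vanishing loss.

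## 1 INTRODUCTION

Algorithmic information theory suggests two ways of predicting a label with confidence:

- find a short program that fits the training set, as in Occam's razor and the MDL principle, and estimate how often it errs;
- try every possible label and discard those that make the data sequence non-random.

The second way was proposed by Vovk, Gammerman and Saunders [13] (1999). With the universal randomness test it gives their *ideal predictor*, whose computable approximations became conformal prediction. They observe (Remark 5 of [13]) that the ideal predictor is very confident when a very simple algorithm produces the labels. If that algorithm is $k$ bits long, however, the argument loses a factor of about $2^k$, and so gives nothing until there are $2^k$ examples. For Occam's razor the number of examples is linear in $k$ (Blumer et al [3], 1987).

This paper asks whether the ideal predictor obeys Occam's razor. *If a short rule makes small and reliable prediction sets, how much data does the ideal predictor need in order to do as well?* The answer has three parts.

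- With two labels, a $k$-bit classifier that makes $r$ training errors, and is defined on all $n$ objects, forces confidence $1-O((k+r+1)/n)$ (Theorem 1). With $K$ labels and iid data, the ideal prediction set is within the factor $K^{O(\lambda/\varepsilon)}$ of every set-valued rule in mean size (Theorem 2).
- No sample size removes the term $\eta/\varepsilon$ from this exponent uniformly over distributions (Theorem 3). For fixed $\eta$ and $\varepsilon$ with non-integer ratio we find the exponent exactly (Theorem 4). For example, against rules with error 3%, every semicomputable test at level 5% can be made to lose a factor of order $\sqrt K$.
- There is a loss even with two labels and a rule that never errs. Suppose each object is either clear or completely ambiguous, and we want to exclude the wrong label on the clear objects, except with probability $\delta$. Up to logarithmic factors, the ideal predictor needs $k/(\varepsilon\delta)$ examples in the worst case, while $k/\varepsilon+k/\delta$ suffice with a halting oracle (Theorem 5).

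Both losses have the same cause. A semicomputable test cannot withdraw a rejection, so when it discovers a better rule it still pays for the errors of the rules it used before.

The closest earlier results concern universality. Nouretdinov et al [8] (2003) and Vovk [11, 12] (2025) show that predictors valid under the iid assumption can be replaced by conformal predictors at a limited cost. These results compare one valid predictor with another and do not say how fast either of them learns. Bounds in terms of the complexity of a classifier are known for predictors of the MDL or Solomonoff type; see Lattimore and Hutter [7] (2011) and Bauwens and Kuznetsov [2] (2026). Those predictors are not required to be valid for all iid distributions. Soloveichik [10] (2008) studies the learning of arbitrary computable classifiers by algorithms, and the obstacles to bounding their sample size. To our knowledge, no guarantee better than the factor $2^k$ was known for the ideal predictor, and neither were the lower bounds proved here.

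## 2 PREDICTORS AND RULES

Objects are natural numbers, labels are elements of $Y=\{0,\dots,K-1\}$ with $K\ge2$, and $Z=\mathbb N\times Y$. We consider sequences $z_1,\dots,z_n$ of examples $z_i=(x_i,y_i)$, where $n\ge2$. The first $n-1$ examples are the training set and $y_n$ is to be predicted. Logarithms are binary.

A *predictor* is a family of sets $A(n,K,\varepsilon)\subseteq Z^n$, with $\varepsilon\in(0,1)$ rational, such that $P^n(A(n,K,\varepsilon))\le\varepsilon$ for every distribution $P$ on $Z$. Its *prediction set* is
$$\Gamma^\varepsilon=\{y\in Y:(z_1,\dots,z_{n-1},(x_n,y))\notin A(n,K,\varepsilon)\}.$$
The predictor is *effective* if one algorithm enumerates $A(n,K,\varepsilon)$ from $n,K,\varepsilon$. When we specify a predictor at a single level, its sets $A$ at the other levels are empty.

A *p-value function* maps sequences to $[0,1]$, is semicomputable from above, and is at most $r$ with $P^n$-probability at most $r$, for all $P$, $n$ and $r$. There is a *universal* one, which is smallest to within a constant factor ([13], Section 2). As in [11], the size of the label space is an argument of these functions, so the constant factors do not depend on $K$. We fix a universal p-value function $p$, the Martin-Löf randomness level. The *ideal predictor* is given by $A(n,K,\varepsilon)=\{p<\varepsilon\}$, and it is effective.

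**Lemma 1** *Let the sets $A_m\subseteq Z^n$, $m\ge1$, be enumerable uniformly in $m,n,K$, with $P^n(A_m)\le2^{-m}$ for all $P$. Then there is a constant $C$ such that $p\le C2^{-m}$ on $A_m$ for all $m,n,K$.*

*Proof.* The function $\min(1,\inf\{2^{1-m}:z\in A_m\})$ is a p-value function. ∎

A *rule* $g$ is a program that takes an object as input. It is *defined* at $x$ if it halts and outputs a non-empty set $g(x)\subseteq Y$. It *errs* on $(x,y)$ if it is defined at $x$ and $y\notin g(x)$. Its length in bits is $\operatorname{len}(g)$. The programming language is optimal in the usual sense: for every partial computable $F$, the function $F(q,\cdot)$ has a program of length at most $|q|+O(1)$.

Whenever a rule $g$ is compared with a predictor under a distribution $P$, we assume that $g$ is defined $P$-almost everywhere. We write $\operatorname{err}(g)$ for its probability of error, and
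$$S(g)=\mathbf E|g(x_n)|,\qquad S(\Gamma^\varepsilon)=\mathbf E|\Gamma^\varepsilon|,$$
the expectations being under $P^n$. Notice that $S(g)\ge1$ and
$$S(\Gamma^\varepsilon)\le S(g)+\mathbf E|\Gamma^\varepsilon\setminus g(x_n)|.$$

Given a finite set of objects, a rule is *available* if it is defined at all of them. We order the available rules by the sum of their length and their largest running time on these objects, breaking ties lexicographically. They can be enumerated in this order, and the order depends only on the set of objects.

**Remark 1** Levin's randomness level, the other level considered in [13], is also a p-value function. Our lower bounds therefore apply to it as well. The upper bounds are for the Martin-Löf level.

## 3 CONFIDENCE IN PATTERN RECOGNITION

Let $K=2$. The ideal confidence, as defined in [13], is one minus the smaller of the randomness levels of the two completions of the data. The first result involves no assumption about how the data were generated.

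**Theorem 1** *There is a constant $C$ with the following property. Suppose a rule of length $k$ outputs a single label for each of $x_1,\dots,x_n$ and errs on $r$ training examples. Then the ideal confidence is at least $1-C(k+r+1)/n$.*

The proof is a leave-one-out argument in the spirit of Haussler et al [6] (1994). It is arranged so that the test never needs to know that it has seen all the halting programs.

*Proof.* Fix an integer $e\ge1$ and a fully labelled sequence. For $V\subseteq\{1,\dots,n\}$, let $f_V$ be the first rule of length at most $e$ that outputs single labels for all $n$ objects and makes at most $e$ errors at the positions in $V$. Such a rule may not exist. Call a position $i$ *suspect* if, for at least half of the sets $V\not\ni i$, the rule $f_V$ exists and errs at $i$.

Choose $V$ uniformly at random. A rule with $u$ errors in the whole sequence has at most $e$ errors in $V$ with probability at most $2^e(3/4)^u$. Hence $f_V$ exists and has at least $u$ errors with probability at most $2^{2e+1}(3/4)^u$, and its expected number of errors is $O(e)$. Each suspect position is an error of $f_V$ with probability at least $1/4$. So there are at most $C_0e$ suspect positions, for an absolute constant $C_0$.

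Permuting the sequence permutes the suspect positions. The set of sequences in which position $n$ is suspect therefore has probability at most $C_0e/n$ under every $P^n$. It is also enumerable. Apply Lemma 1 to these sets with $e=\lfloor2^{-m}n/C_0\rfloor$, taking the empty set when $e=0$.

Now return to the given data and suppose $e\ge k+r+1$. For every $V\not\ni n$ the rule $f_V$ exists, is the same for both completions, and errs at position $n$ in exactly one of them. So $n$ is suspect in at least one completion, and that completion has level $O(2^{-m})$. Take the largest $m\ge1$ for which $e\ge k+r+1$. If there is none, the claim holds trivially for large $C$. ∎

## 4 THE SIZE OF THE IDEAL PREDICTION SET

In Theorem 1 the first adequate rule was as good as any other. This is no longer so for rules that output sets. The rule that always outputs $Y$ makes no errors, and we can never be sure that a more informative rule will not appear later. We shall therefore use several rules and intersect them.

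Put $l=\lfloor n/2\rfloor\ge n/3$. Let $J$ be the last $l$ positions and $I$ the $l$ positions before them. Availability will refer to the objects in $I\cup J$. For a set-valued function $G$, let $e_I(G)$ and $e_J(G)$ be its numbers of errors in $I$ and $J$, and put
$$W(G)=\sum_{i\in J}|G(x_i)|.$$

A *selection procedure* receives the examples in $I$ and the bag (multiset) of objects in $J$. It outputs, one after another, finitely many set-valued functions $G_0\supseteq G_1\supseteq\cdots$ on these objects, starting with $G_0\equiv Y$. It need not announce that it has finished. We denote its last output by $G$. The next lemma is inductive conformal prediction (Papadopoulos et al [9], 2002) adapted to such procedures.

**Lemma 2** *Given a selection procedure and a rational $\alpha\in(0,1)$, let $A$ consist of the sequences for which some $G_t$ errs on $z_n$ and has $e_J(G_t)\le\alpha l$. Let $\Gamma$ be the corresponding prediction set.*

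1. *$P^n(A)\le\alpha$ for all $P$, and $A$ is enumerable if the procedure is an algorithm.*
2. *Let $\mathcal E$ be an event, invariant under permutations of $J$, on which $G\equiv Y$ or $e_J(G)\le\alpha l-1$. Then, for every fixed set-valued function $g$, including $g\equiv\emptyset$,*
$$\mathbf E|\Gamma\setminus g(x_n)|\le\frac1l\,\mathbf E\bigl[W(G\setminus g)\mathbf 1_{\mathcal E}\bigr]+K\,P^n(\mathcal E^c).$$

*Proof.* Permuting $J$ does not change the functions $G_t$. Their sets of errors in $J$ increase with $t$, so the union of those of size at most $\alpha l$ has size at most $\alpha l$. By symmetry, this union contains $n$ with probability at most $\alpha$. Enumerability is clear.

Changing $y_n$ does not change $G$ and adds at most one error. Hence $\Gamma\subseteq G(x_n)$ on $\mathcal E$. Averaging over the positions in $J$ gives the second claim. ∎

**Theorem 2** *There is a constant $C$ such that, for all $n,K,\varepsilon$, every distribution $P$ and every rule $g$ defined $P$-almost everywhere, the ideal predictor satisfies*
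$$\mathbf E|\Gamma^\varepsilon\setminus g(x_n)|\le\bigl(K^{C\lambda/\varepsilon}-1\bigr)S(g),\qquad\text{where}\quad\lambda=\operatorname{err}(g)+\frac{\operatorname{len}(g)+\log(nK)}{n}.\tag{1}$$
*In particular, $S(\Gamma^\varepsilon)\le K^{C\lambda/\varepsilon}S(g)$.*

*Proof.* Let $\alpha=2^{-m}\le1/2$ and $u=\lceil\log(nK)\rceil$. Give each rule $f$ the price
$$r(f)=2\bigl(e_I(f)+2\operatorname{len}(f)+1+u\bigr).$$
The selection procedure examines the available rules in order. If its current output is $H$, it accepts $f$, and outputs $H\cap f$, when
$$W(H\cap f)\ge l/2\quad\text{and}\quad W(H)\ge(2K)^{2r(f)/(\alpha l)}\,W(H\cap f).\tag{2}$$
The value of $W$ starts at $lK$ and stays at least $l/2$. Hence the prices of the accepted rules add up to at most $\alpha l/2$.

If $f$ errs with probability $q$, then
$$\mathbf E\,2^{e_J(f)/2-e_I(f)}=\bigl[(1+(\sqrt2-1)q)(1-q/2)\bigr]^l\le1.$$
So $e_J(f)>r(f)$ has probability at most $2^{-2\operatorname{len}(f)-1-u}$, and these bounds sum to $2^{-u}$ over all programs. Also, with $\eta=\operatorname{err}(g)$, we have $\mathbf E\,2^{e_I(g)}=(1+\eta)^l\le2^{2\eta l}$. Let $\mathcal E$ be the event that $g$ is available, that $e_I(g)\le2\eta l+u$, and that $e_J(f)\le r(f)$ for all $f$. Then $P^n(\mathcal E^c)\le2/(nK)$.

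On $\mathcal E$ every output of the procedure makes at most $\alpha l/2$ errors in $J$. If some rule is accepted then $\alpha l/2\ge1$, so $\mathcal E$ satisfies the condition of Lemma 2. We claim that on $\mathcal E$
$$W(G\setminus g)\le\bigl((2K)^{2r(g)/(\alpha l)}-1\bigr)W(g).\tag{3}$$
This is clear if $g$ is accepted. It also holds if $r(g)>\alpha l/2$, since $W(G)\le lK\le KW(g)$. In the remaining case let $H$ be the current output when $g$ is examined. The function $H\cap g$ makes at most $\alpha l\le l/2$ errors in $J$, so the first condition in (2) holds. Therefore the second fails, and (3) follows from
$$W(G\setminus g)\le W(H)-W(H\cap g),\qquad W(H\cap g)\le W(g).$$

On $\mathcal E$ we have $r(g)=O(\lambda l)$. Since $2K\le K^2$, Lemma 2 gives
$$\mathbf E|\Gamma\setminus g(x_n)|\le\bigl(K^{O(\lambda/\alpha)}-1\bigr)S(g)+2/n.$$
The last term can be absorbed in the first, because $2/n\le K^{3\lambda/\alpha}-1$, $S(g)\ge1$, and $(a-1)+(b-1)\le ab-1$ for $a,b\ge1$.

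The procedure does not depend on $P$ or $g$. By Lemma 1 there is a constant $C_1\ge1$ such that $p\le C_1\alpha$ on its set $A$. Choose the largest $\alpha=2^{-m}\le1/2$ with $C_1\alpha<\varepsilon$. Then $\Gamma^\varepsilon\subseteq\Gamma$ and $\alpha\ge\varepsilon/(2C_1)$, which proves (1). ∎

In particular, when $n\ge(\operatorname{len}(g)+\log(nK))/\eta$, a level of order $\eta\log K$ brings the ideal predictor within a factor of 2 of a rule with error $\eta$. The level supplied by universality alone is about $2^{\operatorname{len}(g)}\eta$.

## 5 IMPOSSIBILITY RESULTS

The right-hand side of (1) does not tend to zero as $n\to\infty$. We now show that this cannot be avoided by any effective predictor.

### 5.1 REFINING A DISTRIBUTION

Section 6.2 of [13] observes that, on a sample of distinct objects, noisy labels cannot be distinguished from labels given by a randomly chosen function; see also Barber [1] (2020). We need a version of this observation that can be applied repeatedly.

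Let a finite set $X$ of objects be divided into *blocks* $X_1,\dots,X_B$ of $N$ objects each. A *kernel* $Q$ assigns to each $x\in X$ a distribution $Q(x)$ on $Y$. For kernels $Q,R$ and a set $A\subseteq Z^n$, let $\Phi_j(Q,R;A)$ be the probability of $A$ when the examples are independent and

- the training objects are uniform on $X$ and are labelled by $Q$;
- the test object is uniform on $X_j$ and is labelled by $R$.

If $P$ has objects uniform on $X$ and labels given by $Q$, then $P^n(A)$ is the average of $\Phi_j(Q,Q;A)$ over $j$.

**Lemma 3** *Let $A$ and a kernel $Q_0$ be fixed. Let $Q,R$ be random kernels such that the pairs $(Q(x),R(x))$, $x\in X$, are independent and $\mathbf EQ(x)=\mathbf ER(x)=Q_0(x)$. Then*
$$\mathbf E\bigl(\Phi_j(Q,R;A)-\Phi_j(Q_0,Q_0;A)\bigr)^2\le2Bn^2/N.$$

*Proof.* Given distinct objects $x_1,\dots,x_n$, the expected conditional probability of $A$ is its conditional probability under $Q_0$. The objects fail to be distinct with probability at most $n^2/N$, and this bounds the squared bias. Changing one pair $(Q(x),R(x))$ changes $\Phi_j$ by at most the probability that $x$ occurs in the sample, which is at most $n/N$. By the Efron–Stein inequality (see [4]), the variance is at most $BN(n/N)^2$. ∎

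By Chebyshev's inequality, any $q$ differences of this kind can be made at most $\gamma$ in absolute value simultaneously, as soon as $N>2qBn^2/\gamma^2$.

### 5.2 ACCUMULATION OF ERRORS

Put $L=\lfloor\log K\rfloor$ and identify $2^L$ of the labels with the binary strings of length $L$. A *cell of depth $d$* is the set of strings with a given prefix of length $d$. We write $U(c)$ for the uniform distribution on a cell $c$.

A *schedule* has $B$ blocks and $T=BD$ stages. At stage $t$ the block with number $j\equiv t\pmod B$ is *active*, so each block is active $D$ times. The schedule also specifies, for each block $j$, depths
$$0=d_0(j)\le d_1(j)\le\dots\le d_T(j)\le L.$$

Fix a rational $\theta\in(0,1]$. A *model of stage $t$* assigns to each $x\in X_j$ a cell $g(x)$ of depth $d_t(j)$. Let $h(x)$ be the cell of depth $d_{t-1}(j)$ that contains $g(x)$. The kernel of the model is
$$Q(x)=\begin{cases}(1-\theta)U(g(x))+\theta U(h(x))&\text{if $x$ is in the active block,}\\ U(g(x))&\text{otherwise.}\end{cases}$$
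With objects uniform on $X$, this defines a distribution $P$ under which $\operatorname{err}(g)\le\theta/B$.

**Lemma 4** *For every effective predictor there is a constant $C$ with the following property. Let $n,K,\varepsilon$, a schedule, and rationals $\theta,\beta\in(0,1]$ be given, with*
$$\beta\bigl(1-(1-\theta)^D\bigr)>\varepsilon.\tag{4}$$
*Then there are a set $X$ and a model $g$ of some stage, computed on $X$ by a rule of length at most $\log T+C$, such that under its distribution $P$*
$$\mathbf E\left(\frac{|\Gamma^\varepsilon\cap h(x_n)|}{|h(x_n)|}\;\middle|\;x_n\text{ is in the active block}\right)>1-\beta.\tag{5}$$

*Proof.* From the parameters of the lemma compute a rational $\gamma>0$ such that $2T\gamma$ is less than the difference between the two sides of (4), and an integer $N>2(B+1)Bn^2/\gamma^2$. Let $X_j$ consist of the codes of the triples $(\pi,j,i)$, $i=1,\dots,N$, where $\pi$ is the list of parameters. Let $A=A(n,K,\varepsilon)\cap(X\times Y)^n$. This is a finite set that can be enumerated from $\pi$.

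We construct kernels $Q_t$ and subsets $A_t$ of $A$. At the start $Q_0(x)$ is uniform on all strings and $A_0=\emptyset$. Write $a_t(j)=\Phi_j(Q_t,Q_t;A_t)$. Stage $t$, with active block $j^*$, has two steps.

*Choosing a model.* Take the lexicographically first model of stage $t$ whose kernel $Q_t$ satisfies
$$\begin{aligned}\Phi_j(Q_t,Q_t;A_{t-1})&\ge a_{t-1}(j)-\gamma\quad\text{for all }j,\\ \Phi_{j^*}(Q_t,U(h);A_{t-1})&\le a_{t-1}(j^*)+\gamma.\end{aligned}\tag{6}$$
To see that there is one, draw a label from $Q_{t-1}(x)$ independently for each $x\in X_j$ and each $j$, and let $g(x)$ be its cell of depth $d_t(j)$. The distribution $Q_{t-1}(x)$ is constant on each cell of depth $d_{t-1}(j)$. Therefore
$$\mathbf E\,U(g(x))=\mathbf E\,U(h(x))=Q_{t-1}(x),$$
and Lemma 3 applies to the $B+1$ conditions (6). All the quantities involved are rational, so the model can be found by exhaustive search.

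*Waiting.* Continue the enumeration of $A$ until the enumerated part $A_t\supseteq A_{t-1}$ satisfies
$$\Phi_{j^*}(Q_t,U(h);A_t)\ge\beta.$$

Suppose the waiting ends. On the active block $Q_t(x)\ge\theta U(h(x))$. Applying this to the set $A_t\setminus A_{t-1}$ and using (6), we get
$$a_t(j^*)\ge a_{t-1}(j^*)-\gamma+\theta\bigl(\beta-a_{t-1}(j^*)-\gamma\bigr)\ge(1-\theta)a_{t-1}(j^*)+\theta\beta-2\gamma.$$
For the other blocks, $a_t(j)\ge a_{t-1}(j)-\gamma$. If all $T$ stages were completed, we would have
$$a_T(j)\ge\beta\bigl(1-(1-\theta)^D\bigr)-2T\gamma>\varepsilon$$
for every $j$. The set $A$ would then have probability greater than $\varepsilon$ under an iid distribution, which is impossible.

So at some stage $t$ the waiting never ends. Since $A$ is finite, $\Phi_{j^*}(Q_t,U(h);A)<\beta$, and this is (5). A program that knows $t$ can read $\pi$ from its input $x\in X$, repeat the construction until the model of stage $t$ has been chosen, and output $g(x)$. Its length is at most $\log T+C$. ∎

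### 5.3 THE LOSS AT ALL SAMPLE SIZES

**Theorem 3** *For every effective predictor there is a constant $C$ with the following property. For all $n,K$ and all rational $0<\eta\le\varepsilon\le1/20$, there are a distribution $P$ and a rule $g$ with $\operatorname{err}(g)\le\eta$ and $\operatorname{len}(g)\le\log(\varepsilon/\eta)+C$ such that*
$$\mathbf E|\Gamma^\varepsilon\setminus g(x_n)|\ge\bigl(K^{\eta/(144\varepsilon)}-1\bigr)S(g)\tag{7}$$
*and $S(\Gamma^\varepsilon)\ge\bigl(K^{\eta/(144\varepsilon)}-4\varepsilon\bigr)S(g)$.*

*Proof.* Let $T_0=\lceil8\varepsilon/\eta\rceil\le9\varepsilon/\eta$. We use one of two schedules.

- If $T_0\le L$, take $B=1$, $D=T_0$ and $w=\lfloor L/T_0\rfloor$.
- If $T_0>L$, take $B=\lceil T_0/L\rceil$, $D=L$ and $w=1$.

In both, the depth of a block increases by $w$ when it is active and is unchanged otherwise. Put $\theta=B\eta$ and $\beta=1/4$. Then $T\le2T_0$, $\theta\le9\varepsilon\le1/2$ and $D\theta\ge8\varepsilon$. Condition (4) holds because $1-\mathrm e^{-8\varepsilon}>4\varepsilon$. Lemma 4 gives $P$ and $g$ with the required error and length.

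Let $s$ be the size of $g(x)$ on the active block, where $|h(x)|=2^ws$. By (5), the conditional mean of $|\Gamma^\varepsilon\setminus g(x_n)|$ on this block is at least
$$\bigl(\tfrac34\,2^w-1\bigr)s\ge\tfrac12(2^w-1)s.$$
For the first schedule $S(g)=s$, so
$$\frac{\mathbf E|\Gamma^\varepsilon\setminus g(x_n)|}{S(g)}\ge\frac{2^w-1}{2}\ge2^{w/2}-1\ge2^{L/(4T_0)}-1.$$
For the second schedule every $g(x)$ has size $s$ or $2s$, so the same ratio is at least
$$\frac1{4B}\ge\frac{L}{8T_0}\ge2^{L/(8T_0)}-1.$$
Since $L\ge\frac12\log K$, inequality (7) follows in both cases.

Every label in $g(x)$ has conditional probability at least $1/(4s)$. The true label is outside $\Gamma^\varepsilon$ with probability at most $\varepsilon$, so $\mathbf E|g(x_n)\setminus\Gamma^\varepsilon|\le4s\varepsilon\le4\varepsilon S(g)$. Together with (7), this gives the last claim. ∎

Thus the exponent in (1) has the right order when the error of the rule is the dominant term in $\lambda$.

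**Remark 2** The distribution in Theorem 3 depends on $n$, and the rule is slow and may be undefined outside $X$. The rule can be made total by placing $\pi$ in the program and outputting $Y$ outside $X$. Its length then grows by that of a self-delimiting description of $n,K,\eta,\varepsilon$. For fixed $K,\eta,\varepsilon$ and any computable function $\varphi$, this costs only $O(\log k)$ bits when $n=\varphi(k)$. So even for total rules of length at most $k$, no computable function of $k$ is a sample size that removes the loss (7).

## 6 COMPARISON WITH EMPIRICAL SELECTION

We now compare effective predictors with the usual method of learning theory, which takes the best of the short rules that fit the training set. (For selecting the smallest of several conformal prediction sets, see Yang and Kuchibhotla [14], 2021.) This method can be carried out with an oracle for the halting problem, as can the ideal predictor.

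### 6.1 THE EXACT EXPONENT

**Theorem 4** *Let $0<\eta<\varepsilon<1$ be rational, with $\varepsilon/\eta$ not an integer, and let $T=\lceil\varepsilon/\eta\rceil$. There is $c>0$, depending only on $\eta$ and $\varepsilon$, such that the following hold.*

1. *For every effective predictor there is $k$ such that, for all $n$ and all $K\ge2^T$, some $P$ and some $g$ with $\operatorname{len}(g)\le k$ and $\operatorname{err}(g)\le\eta$ satisfy*
$$S(\Gamma^\varepsilon)\ge cK^{1/T}S(g).$$
2. *For a suitable universal p-value function, the ideal predictor satisfies*
$$S(\Gamma^\varepsilon)\le K^{1/T}S(g)+3K\mathrm e^{-cn}$$
*for all $n,K,P$ and all $g$ with $\operatorname{len}(g)\le cn$ and $\operatorname{err}(g)\le\eta$.*
3. *Some predictor computable with a halting oracle satisfies $S(\Gamma^\varepsilon)\le S(g)+3K\mathrm e^{-cn}$ under the same conditions.*

The second part uses geometrically spaced thresholds, a device familiar from on-line search (El-Yaniv et al [5], 2001).

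*Proof.* For part 1, apply Lemma 4 with $B=T$, $D=1$ and $d_t(j)=tw$ for all $j$, where $w=\lfloor L/T\rfloor$. Take $\theta=\min(1,T\eta)>\varepsilon$ and a rational $\beta\in(\varepsilon/\theta,1)$. Then (4) holds and $\operatorname{err}(g)\le\eta$. All the sets $g(x)$ have the same size, so (5) gives
$$S(\Gamma^\varepsilon)\ge\frac{1-\beta}{T}\,2^wS(g)\ge\frac{1-\beta}{2T}\,K^{1/T}S(g).$$

For the other parts, choose a rational $\gamma>0$ with $\alpha:=(T-1)(\eta+3\gamma)<\varepsilon$, and take $c\le\gamma^2/12$. We may assume $\gamma l\ge1$, since otherwise $3K\mathrm e^{-cn}\ge K$. Call an available rule $f$ a *candidate* if $\operatorname{len}(f)\le\gamma^2l/4$ and $e_I(f)\le(\eta+\gamma)l$. Let $\mathcal E$ be the event that $g$ is a candidate and every candidate has $e_J(f)\le(\eta+2\gamma)l$. Hoeffding's inequality (see [4]), applied to $e_I(g)$ and to each difference $e_J(f)-e_I(f)$, gives
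$$P^n(\mathcal E^c)\le\mathrm e^{-2\gamma^2l}+2^{\gamma^2l/4+1}\mathrm e^{-\gamma^2l/2}\le3\mathrm e^{-cn}.$$

For part 3, use the oracle to output a candidate $G$ with the smallest $W(G)$, if there is a candidate. On $\mathcal E$ we have $W(G)\le W(g)$ and, since $T\ge2$, also $e_J(G)\le\alpha l-1$. Lemma 2, applied with the empty function, gives the claim.

For part 2, examine the candidates in order. With current output $H$, accept $f$ and output $H\cap f$ if $W(H\cap f)\le K^{-1/T}W(H)$. Stop after $T-1$ acceptances. On $\mathcal E$ we again have $e_J(G)\le\alpha l-1$. We also have $W(G)\le K^{1/T}W(g)$. Indeed, this holds if $g$ is examined, whether or not it is accepted. If $g$ is not examined, there have been $T-1$ acceptances, and so $W(G)\le lK^{1/T}\le K^{1/T}W(g)$.

By Lemma 2, the bound of part 2 holds for an enumerable family of sets $A$ of probability at most $\alpha$. Choose a rational $\kappa>0$ with $\alpha<(1-\kappa)\varepsilon$. Let $p'$ be the minimum of $1$, of $p/\kappa$ and, on $A$ only, of $\alpha/(1-\kappa)$. By the union bound $p'$ is a p-value function. It is universal, and it is less than $\varepsilon$ on $A$. ∎

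**Remark 3** An effective predictor with label space $\mathbb N$ restricts to an effective predictor for each $K$. By part 1, at any fixed level and for any fixed $\eta>0$, its loss against rules of bounded length and error at most $\eta$ is not bounded by any constant factor.

### 6.2 CLEAR AND AMBIGUOUS OBJECTS

Finally, let $K=2$, and suppose the conditional probability of label 1 is always $0$, $1$ or $1/2$. We call an object *clear* in the first two cases and *ambiguous* in the third. This is an idealized form of the situation in Figure 1 of [13]. We call $P$ a *$k$-bit problem* if a rule $g$ of length at most $k$ outputs, for $P$-almost every object, the set of its possible labels. A predictor *misses* if the test object is clear and $\Gamma^\varepsilon$ contains the wrong label.

**Theorem 5** *For each effective predictor there is a constant $C$ such that the following hold for all $n,k$, all rational $0<\varepsilon\le1/32$ and all $\delta=1/(2B)$, $B=1,2,\dots$*

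1. *If $k\ge2\log(1/\delta)+C$ and $n\le k/(C\varepsilon\delta\log(1/\varepsilon))$, this predictor misses with probability greater than $\delta$ on some $k$-bit problem.*
2. *If $n\ge C(k+\log n)/(\varepsilon\delta)$, the ideal predictor misses with probability at most $\delta$ on every $k$-bit problem.*
3. *If $n\ge C(k+\log n)(1/\varepsilon+1/\delta)$, a predictor computable from $k$ with a halting oracle misses with probability at most $\delta$ on every $k$-bit problem.*

*Proof of part 1.* We follow the proof of Lemma 4, with noise replaced by a few exceptional groups of objects. Put $\theta=16\varepsilon\le1/2$, $M=\lceil8n/B\rceil$ and $\gamma=\varepsilon/(2B)$. Take $B$ blocks of objects that encode $n,\varepsilon,B$, and divide each block into $M$ equal *groups*. The block size $N$ is a multiple of $M$ greater than $2^{M+1}B^2n^2/\gamma^2$.

Initially all objects are ambiguous and $A_0=\emptyset$. Stage $t$ makes the block $X_t$ clear. For a function $f:X_t\to\{0,1\}$ and a set $F$ of groups of $X_t$, let $Q^F$ be the kernel that agrees with $Q_{t-1}$ outside $X_t$, gives the label $1-f(x)$ on the groups in $F$, and gives the label $f(x)$ on the rest of $X_t$. If $F$ is fixed and $f$ is uniformly random, the mean of $Q^F$ is $Q_{t-1}$. By Lemma 3 we can therefore find $f$ such that
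$$\Phi_j(Q^F,Q^F;A_{t-1})\ge\Phi_j(Q_{t-1},Q_{t-1};A_{t-1})-\gamma\quad\text{for all $F$ and all $j<t$}.$$

Fix the first such $f$, and let $F$ contain each group independently with probability $\theta$. Let $\bar Q^F$ give the opposite labels to $Q^F$ on $X_t$. Wait until the enumerated part $A_t\supseteq A_{t-1}$ of $A$ satisfies
$$\mathbf E_F\,\Phi_t(Q^F,\bar Q^F;A_t)\ge1/4.$$

Suppose this happens. Draw $F$, then a training set labelled by $Q^F$, and a test object from $X_t$. The group of the test object contains a training object with probability at most $n/(BM)\le1/8$. So with probability at least $1/8$ it contains none and $A_t$ rejects at least one label. This event is determined by the training set and the test object. Given these data, the test group still belongs to $F$ with probability $\theta$, so each label is the true one with probability at least $\theta$. Hence
$$\mathbf E_F\,\Phi_t(Q^F,Q^F;A_t)\ge\theta/8=2\varepsilon.$$
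Take the first $F$ for which $\Phi_t(Q^F,Q^F;A_t)\ge2\varepsilon$, and put $Q_t=Q^F$.

If all $B$ stages were completed, $A$ would have probability at least $2\varepsilon-B\gamma>\varepsilon$ under an iid distribution. So at some stage the waiting never ends, and $\mathbf E_F\,\Phi_t(Q^F,\bar Q^F;A)<1/4$. By two applications of Markov's inequality, some $F$ satisfies both
$$\Phi_t(Q^F,\bar Q^F;A)<1/2\quad\text{and}\quad|F|\le2\theta M.$$
With labels given by $Q^F$, the predictor misses with probability greater than $1/(2B)=\delta$.

The rule for this problem is determined by $t$ and $F$. There are at most $(\mathrm e/(2\theta))^{2\theta M}$ sets $F$ of size at most $2\theta M$. So the length of the rule is at most
$$32\varepsilon M\log(1/\varepsilon)+\log B+O(1)\le512\,\varepsilon\delta n\log(1/\varepsilon)+\log(1/\delta)+O(1),$$
which is at most $k$ when $C$ is large. ∎

*Proof of part 2.* The probability of a miss is $\mathbf E|\Gamma^\varepsilon\setminus g(x_n)|$. Apply Theorem 2 with $\operatorname{err}(g)=0$ and $S(g)\le2$. ∎

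*Proof of part 3.* Among the available rules of length at most $k$ with no errors in $I$, let $G$ be one with the smallest $W(G)$. Call an object *bad* for a rule $f$ if $f(x)$ is a singleton different from $g(x)$, and let $b(f)$ be the number of positions in $J$ with bad objects. If $f$ errs with probability $q$, an object is bad for it with probability at most $2q$. Hence
$$\mathbf E\bigl[2^{b(f)/2}\,\mathbf 1_{\{e_I(f)=0\}}\bigr]\le(1+q)^l(1-q)^l\le1.$$
By the union bound, $b(G)\le2(k+1+\log n)$ with probability at least $1-1/n$.

Almost surely $e_J(G)\le b(G)$ and $W(G)\le W(g)$. By the latter inequality, the positions where $g$ outputs one label and $G$ outputs two are no more numerous than those where $G$ outputs one and $g$ outputs two. It follows that $W(G\setminus g)\le b(G)$. For large $C$ we have $2(k+1+\log n)\le\varepsilon l-1$. Lemma 2 with $\alpha=\varepsilon$ then bounds the probability of a miss by $2(k+1+\log n)/l+2/n\le\delta$. ∎

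## 7 CONCLUSION

The ideal predictor learns much faster than its universality suggests: the length $k$ of a rule enters its guarantee through $k/n$ rather than $2^k$. Nevertheless, it cannot match empirical selection among short rules. The semicomputability that makes a universal test possible also makes its rejections permanent, and a level $\varepsilon$ pays for only about $\varepsilon/\eta$ rules of error $\eta$.

Two questions remain open:

- What is the exact logarithmic factor in Theorem 5?
- What is the worst-case loss when there are many labels and $k/n$ is much larger than $\eta$? Theorem 2 applies in this range, but we have not shown that it is tight there.
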